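# When Convergence Time Reveals Causal Direction: A Sharp Asymmetry Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Computational Asymmetry (CCA; Tamim, 2026) orients a pair of standardized variables by asking which of two regression networks first reaches a loss threshold. Its main theorem asserts that the causal direction wins in additive noise models with a nonlinear injective mechanism. We show that the theorem is false as stated and prove a sharp replacement. Let $\nu$ be the squared distance of the mechanism from the affine functions, and let $\mathcal N$ be the relative entropy of cause and noise with respect to the Gaussian. For Lipschitz mechanisms, at every noise level, the causal direction wins on a window of thresholds of width at least $c\nu-C\mathcal N$. Neither injectivity nor a Polyak–Łojasiewicz (PL) condition is needed, and the resulting requirement $\mathcal N\lesssim\nu$ is optimal up to its constant. For Gaussian cause and noise we determine the narrowest possible window as $\nu\to0$, including the leading constant. It is linear in $\nu$ for Lipschitz mechanisms and has order $\nu\sqrt{\log\log(1/\nu)/\log(1/\nu)}$ for arbitrary ones.

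## 1 Introduction

Suppose a biomarker and a symptom move together, and no experiment is available to tell us which drives the other. Tamim [1] suggests a race. Standardize both variables, fit a network in each direction, and name as the cause the input of the network that first gets its loss below a threshold $\tau$. The CCA Asymmetry Theorem of [1] states that $E[T_{\rm fwd}]<E[T_{\rm rev}]$ when the effect is a nonlinear, injective, Lipschitz function of the cause plus independent noise, and both losses satisfy a local PL condition.

That argument needs the best achievable reverse loss to exceed the best achievable forward loss. The Landscape Complexity lemma of [1] asserts this, but its proof shows only that the best reverse loss is below 1. In fact the inequality can go either way. We ask when it holds, by how much, and what it implies for training.

> **The main idea.** Nonlinearity of the mechanism favors the causal direction, while non-Gaussianity can favor the reverse. The gap $\Delta$ between the two loss floors satisfies
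> $$c\,\nu-C\,\mathcal N\;\le\;\Delta\;\le\;\nu .$$
> For thresholds between the floors, the sign of $\Delta$ decides the race.

### 1.1 Contributions

1. **A corrected, quantitative asymmetry theorem** (Theorem 1). We prove the displayed inequality for arbitrary laws of cause and noise. When $\Delta>0$, it yields a separation of training times that grows linearly with the step cap. All layers of the network may be trained.
2. **The exact window** (Theorem 2). For Gaussian cause and noise we find the asymptotically smallest $\Delta$ at given $\nu$, with and without a Lipschitz bound. This is also a sharp stability theorem for Goblick's result on uncoded transmission [7].
3. **Boundary conditions** (Proposition 1). The trade-off between $\nu$ and $\mathcal N$ has the right order. Moreover, the theorem of [1] has a counterexample for every admissible pair of cause and noise laws that are not both Gaussian.

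### 1.2 Organization

§2 reviews earlier results and §3 fixes the setting. §4 proves five lemmas, the asymmetry theorem and its boundary conditions. §5 determines the exact window. §6 compares the results with earlier ones, and §7 discusses their limits.

## 2 Background and Related Work

### 2.1 Regression Errors and Likelihood Scores

Additive noise models (ANMs) are generically identifiable [2]. Blöbaum et al. [3] show that the regression error is smaller in the causal direction in the limit of vanishing noise. They assume a monotone mechanism, compact supports and an independence postulate, and they leave fixed noise levels open.

The Gaussian likelihood score of [4] compares the same two errors. Its bivariate gap is $\frac12\log(1+\Delta/\sigma^2)$ in our notation, and it is known to be positive for nonlinear Gaussian models. Jakobsen et al. [5] express it through relative entropy and study its decay near the linear Gaussian model by simulation.

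The closest work is that of Schultheiss and Bühlmann [6]. They prove that the gap is negative in linear models whose reverse regression is nonlinear. They also suggest, with numerical support, that sufficient nonlinearity makes it positive under non-Gaussian errors. Theorem 1 proves a quantitative form of that suggestion.

### 2.2 Uncoded Transmission

Read the mechanism as an encoder and the reverse regression as a decoder. For Gaussian cause and noise, $\Delta\ge0$ is then Goblick's theorem that linear encoding is optimal [7]. Akyol et al. [8] show that only the Gaussian pair has linear optimal mappings at more than one signal-to-noise ratio.

Calmon, Polyanskiy and Wu [9] prove that a nearly capacity-achieving input has a nearly Gaussian *law*. This does not control the encoder, since very nonlinear maps can preserve a Gaussian law.

### 2.3 Learning Speed and the Position of This Work

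Before [1], the speed of adaptation after an intervention was proposed as a causal signal in [10] and analyzed in [11].

The *sign* of $\Delta$ was thus known in the two extreme cases $\mathcal N=0$ and $\nu=0$, and we claim no novelty there. To our knowledge, the lower bound in terms of $\nu$, the trade-off with $\mathcal N$, and both sharp asymptotics are new.

## 3 The Framework

### 3.1 Formal Setup

**Data.** After z-scoring with population moments, every nondegenerate ANM with finite variances reads
$$Y=f(X)+\sigma Z,\qquad Ef(X)=0,\qquad Ef(X)^2=\rho^2=1-\sigma^2 .$$
Here $\rho,\sigma\in(0,1)$, and $X,Z$ are independent with mean 0 and variance 1. We call the model *Gaussian* if $X$ and $Z$ are Gaussian. The noise level $\sigma$ is arbitrary but fixed.

**Networks.** Both directions use
$$N_\theta(s)=n^{-1/2}\sum_{j=1}^n a_j\tanh(w_js+b_j).$$
Initially $a_j=0$, and the pairs $(w_j,b_j)$ are i.i.d. from a law $\mu$ with a density. We run SGD on the squared loss with step size $\eta$ and fresh mini-batches of any fixed size. Either all parameters are trained or only the $a_j$.

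**Convergence.** $T_{\rm fwd}$ and $T_{\rm rev}$ are the first steps at which the respective population loss is below $\tau$, capped at $T_{\max}$.

### 3.2 Notation Table

| Symbol | Meaning |
|---|---|
| $\gamma,\ \varphi$ | densities (or laws) of $N(0,1)$ and $N(0,\sigma^2)$ |
| $\lVert u\rVert,\ u_k$ | norm in $L^2(\gamma)$; coefficient on the orthonormal Hermite polynomial $e_k$ |
| $D,\ H$ | relative entropy; Hellinger distance, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ |
| $h^*(Y)$ | $E[X\mid Y]$ |
| $\Delta$ | $E(X-h^*(Y))^2-\sigma^2$, the reverse floor minus the forward floor |
| $r$ | $E[XY]$ |
| $\nu$ | $\min_{a,b}E(f(X)-aX-b)^2=\rho^2-r^2$ |
| $\mathcal N$ | $D(P_X\Vert\gamma)+D(P_Z\Vert\gamma)\in[0,\infty]$ |
| $\lambda_k,\ \Lambda$ | $k\sigma^2\rho^{k-1}-\rho^{k+1}$; $\ \max_{k\ge2}\lambda_k^2$ |

For measurable $f$ and $h$, define the densities
$$p_f(x,y)=\gamma(x)\varphi(y-f(x)),\qquad q_h(x,y)=\gamma(y)\varphi(x-h(y)).$$
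For $f(x)=\rho x$ and $h(y)=\rho y$, both equal the standard bivariate normal density $g$ with correlation $\rho$.

### 3.3 Results Used Without Proof

We use the following standard facts of information theory (see, e.g., [12]):

- The chain rule, data processing, and $H^2\le D$.
- The entropy inequality $E_PF\le D(P\Vert Q)+\log E_Qe^F$.
- $I(X;Y)\ge-\frac12\log E\operatorname{Var}(X\mid Y)$ for $X\sim\gamma$.
- $I(F;F+\sigma Z)\le\frac12\log(1+EF^2/\sigma^2)$ for $Z\sim\gamma$ independent of $F$.

We also use two Gaussian inequalities:

- **Hypercontractivity** [13]. Under $g$, $E|F(X)G(Y)|\le\|F\|_{L^{1+\rho}(\gamma)}\|G\|_{L^{1+\rho}(\gamma)}$.
- **Talagrand's inequality** [14]. Any $X$ can be coupled with $X'\sim\gamma$ so that $E(X-X')^2\le2D(P_X\Vert\gamma)$.

## 4 Causal Computational Asymmetry, Corrected

### 4.1 Intuition First

In a Gaussian model, $\Delta$ measures the distance from the forward density $p_f$ to the family of reverse densities $q_h$. The two families meet only at linear models, and they meet there at a positive angle. A mechanism at distance $\sqrt\nu$ from linear should therefore produce a gap of order $\nu$.

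The difficulty is that a mechanism can be close to linear in $L^2$ while making large excursions on rare events. Linearization says nothing about these, so they need a separate argument.

### 4.2 The Five Lemmas

**Lemma 1 (Gap Identities).** *Let $P$ be the law of $(X,Y)$.*

1. *$\Delta=\nu-E(h^*(Y)-rY)^2\le\nu$. Hence, whenever $0<E\psi(Y)^2<\infty$,*
$$\Delta\le\nu-\frac{(E[(X-rY)\psi(Y)])^2}{E\psi(Y)^2}.\tag{1}$$
2. *$D(P\Vert p_f)=\mathcal N$. If $\mathcal N<\infty$, then $D(P\Vert q_{h^*})=\mathcal N+\Delta/(2\sigma^2)$.*
3. *If $p_f=q_h$ a.e. for some measurable $f,h$, then $f(x)=\rho x$ a.e. or $f(x)=-\rho x$ a.e.*

*Role.* These facts turn the gap into a distance between models. They are known in substance [2, 5, 6].

*Proof.* (1) Pythagoras gives $1-r^2=E(X-rY)^2=\sigma^2+\Delta+E(h^*(Y)-rY)^2$. Inequality (1) follows by Cauchy–Schwarz.

(2) The bijection $(x,y)\mapsto(x,(y-f(x))/\sigma)$ gives the first claim. For the second, add the mean of
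$$\log\frac{p_f}{q_{h^*}}(X,Y)=\frac{Y^2-X^2-Z^2}{2}+\frac{(X-h^*(Y))^2}{2\sigma^2}.$$

(3) Taking logarithms shows that $yf(x)-xh(y)$ is a.e. a function of $x$ plus a function of $y$. By Fubini, this holds for a.e. $x$ at two distinct values of $y$. Subtracting the two identities shows that $f$ is affine. The $y$-marginal is $\gamma$, which forces $f(x)=\pm\rho x$. ∎

**Lemma 2 (Positive Angle).** *Under $g$, put $Z=(Y-\rho X)/\sigma$ and $W=(X-\rho Y)/\sigma$. For $u,v\in L^2(\gamma)$,*
$$E[u(X)Z\,v(Y)W]=\sum_{k\ge0}\lambda_ku_kv_k,\qquad E(u(X)Z-v(Y)W)^2\ge\sum_{k\ge0}(1-\lambda_k^2)u_k^2 .$$
*Moreover $\sup_k|\lambda_k|<1$.*

*Role.* To first order, no change of the reverse regression can imitate a change of the mechanism. Abbe and Zheng [15] use Hermite coordinates for related local problems.

*Proof.* The variables $Z,W$ are standard normal, with $Z\perp X$, $W\perp Y$, $E[ZW]=-\rho$ and $E[ZY]=E[WX]=\sigma$. Exponential tilting gives
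$$E\big[e^{sX-s^2/2}e^{tY-t^2/2}ZW\big]=e^{\rho st}(\sigma^2st-\rho).$$
Since $e^{sx-s^2/2}=\sum_k e_k(x)s^k/\sqrt{k!}$, comparing coefficients proves the identity. The inequality follows from $u_k^2-2\lambda_ku_kv_k+v_k^2\ge(1-\lambda_k^2)u_k^2$.

Clearly $\lambda_k\ge-\rho$. By the AM–GM inequality, $\lambda_k\le\sigma^2k\rho^{k-1}\le\sigma^2\sum_{j=0}^{k-1}\rho^{2j}<1$. Finally, $\lambda_k\to0$. ∎

For the next lemma, let $\ell=\log(p_f/q_h)$, $\Psi(t)=t-1+e^{-t}\ge0$ and $\bar\Psi=\min(\Psi,1)$. Define the *cost* of a point $x$ by
$$J(x)=\int\Psi(\ell(x,y))\,\varphi(y-f(x))\,dy,$$
and define $\bar J\le J$ in the same way from $\bar\Psi$. There is an absolute constant $C_0$ with $\bar\Psi(t)\le C_0(1-e^{-t/2})^2$ for all $t$. Thus
$$\int J\,d\gamma=D(p_f\Vert q_h),\qquad\int\bar J\,d\gamma\le C_0H^2(p_f,q_h).\tag{2}$$

**Lemma 3 (Local Cost).** *Consider a sequence of pairs of measurable functions $(f,h)$, with the index suppressed. Put $u(x)=f(x)-\rho x$ and $\omega=\|u\|^2$. Suppose that $0<\omega\to0$ and $H^2(p_f,q_h)=O(\omega)$. Set*
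$$L=\log(1/\omega),\qquad m=\sqrt{2L},\qquad A=\{|u|>L^{-2}\},\qquad\bar u=u1_{A^c}.$$
*The following hold eventually along the sequence, uniformly in $x$.*

**(a)** $\displaystyle\int_{A^c}\bar J\,d\gamma\ge\frac1{2\sigma^2}\sum_k(1-\lambda_k^2)\bar u_k^2-o(\omega)$.

**(b)** *If $x\in A$, $|x|\le m+1$ and $|f(x)|\le(1+\rho)m/2$, then, for an absolute constant $c_0>0$,*
$$J(x)\ge(1-o(1))\frac{u(x)^2}{2\sigma^2},\qquad\bar J(x)\ge c_0\min(u(x)^2,1).$$

**(c)** *Fix $\zeta\in(0,1)$ and put $d=\zeta\sigma\sqrt{\log L}$. If $|x|\le m+1$ and $(1+\rho)m/2<|f(x)|\le m+d$, then $J(x)\ge L^{-\zeta/2}u(x)^2$.*

**(d)** *If every $f$ is $K$-Lipschitz, then $|u|\le3K+4$ on $[-m-1,m+1]$, and $\int_{|x|>m+1}u^2d\gamma=o(\omega)$. In particular, (b) applies to every $x\in A$ with $|x|\le m+1$.*

*Role.* This is the main estimate. Small deviations from linearity are controlled by the angle. Large ones are costly because $h$ is forced to be nearly linear on most of $[-m+1,m-1]$.

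*Proof.* *Step 1 (The reverse function is nearly linear).* Put $v(y)=h(y)-\rho y$. We have
$$H^2(p_f,g)=2\int\big(1-e^{-u^2/(8\sigma^2)}\big)d\gamma=O(\omega),$$
and the same formula with $v$ in place of $u$ gives $H^2(q_h,g)$. By the triangle inequality,
$$\int\min(v^2,1)\,d\gamma=O(\omega).\tag{3}$$
Let $B=\{|v|>L^{-2}\}$ and $\bar v=v1_{B^c}$. Then $\gamma(A)+\gamma(B)=O(L^4\omega)$ and $\|\bar v\|^2=O(\omega)$.

With $Z,W$ as in Lemma 2, regarded as functions of $(x,y)$, we have $\ell=\alpha-\beta$, where
$$\alpha=\log\frac{p_f}g=\frac{uZ}\sigma-\frac{u^2}{2\sigma^2},\qquad\beta=\log\frac{q_h}g=\frac{vW}\sigma-\frac{v^2}{2\sigma^2}.$$

*Step 2 (Proof of (a)).* Work under $g$, and let
$$\mathcal E=\{X\notin A,\ Y\notin B,\ |Z|\le L,\ |W|\le L\}.$$
On $\mathcal E$ both $\alpha$ and $\beta$ are $O(1/L)$. Hence
$$\int_{A^c}\bar J\,d\gamma\ge E[e^\alpha\bar\Psi(\ell);\mathcal E]\ge(\tfrac12-o(1))\,E[\ell^2;\mathcal E].$$
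By Lemma 2, it suffices to show that $\sigma\ell1_{\mathcal E}-(\bar uZ-\bar vW)$ has second moment $o(\omega)$.

The quadratic terms of $\alpha$ and $\beta$ contribute $O(E\bar u^4+E\bar v^4)=O(L^{-4}\omega)$. Since $\bar u$ vanishes on $A$ and $|\bar u|\le1$, hypercontractivity and Cauchy–Schwarz give
$$
\begin{aligned}
E[\bar u^2Z^2;\mathcal E^c]&\le L^2E[\bar u(X)^21_B(Y)]+E[Z^2;\max(|Z|,|W|)>L]\\
&=O(L^6\omega^{2/(1+\rho)})+O(e^{-L^2/4})=o(\omega).
\end{aligned}
$$
The term $E[\bar v^2W^2;\mathcal E^c]$ is bounded symmetrically.

*Step 3 (A good set of outputs).* Let $S=\{y:|y|\le m-1,\ |v(y)|\le L^{-6}\}$. Note that
$$\gamma(m\pm1)\asymp\omega e^{\mp m}.\tag{4}$$
By (3), the set $[-m+1,m-1]\setminus S$ therefore has Lebesgue measure $O(L^{12}e^{-m})=o(1/L)$.

Fix $x$ with $|x|\le m+1$. Put $s=u(x)/\sigma$ and $Y=f(x)+\sigma\xi$ with $\xi\sim\gamma$. Then $\alpha=s\xi+s^2/2$. The density of $Y$ is at most $1/\sigma$, and $|x-\rho y|\le2m$ for $y\in S$. Thus
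$$\Pr(|Y|\le m-1,\ Y\notin S)=o(1/L),\qquad|\beta|\le L^{-5}\ \text{ on }\{Y\in S\}.\tag{5}$$

*Step 4 (Proof of (b)).* Here $\Pr(Y\notin S)=o(1)$ and $s^2\ge L^{-4}$. On $\{Y\in S\}$, the inequality $e^\beta\ge1+\beta$ gives
$$\Psi(\alpha-\beta)\ge\Psi(\alpha)-L^{-5}(1+e^{-\alpha}).$$
Also $Ee^{-\alpha}=1$ and $E\Psi(\alpha)=s^2/2$.

The nonnegative variables $\Psi(s\xi+s^2/2)/s^2$, $s\ne0$, are uniformly integrable. Indeed, along any sequence of $s$ that converges in $[-\infty,\infty]$, they converge pointwise to a variable with the same mean $1/2$. (The limit is $\xi^2/2$ at $0$ and $1/2$ at $\pm\infty$.) By Scheffé's lemma the family is relatively compact in $L^1$. It follows that
$$J(x)\ge s^2/2-o(s^2)-2L^{-5}=(1-o(1))s^2/2.$$

For the second bound, the event $\{Y\in S,\ \xi\operatorname{sgn}s\ge1\}$ has probability at least $1/10$, and on it $\ell\ge|s|/2$.

*Step 5 (Proof of (c)).* Now $|u(x)|\ge(1-\rho)m/2-1$. The event
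$$-\sigma\xi\operatorname{sgn}f(x)\in[d+1,d+2]$$
has probability $L^{-\zeta^2/2+o(1)}$ and implies $|Y|\le m-1$. By (5), its intersection with $\{Y\in S\}$ also has probability $L^{-\zeta^2/2+o(1)}$. On that intersection,
$$\Psi(\ell)\ge\ell-1\ge s^2/2-|s|(d+2)/\sigma-2\ge s^2/4 .$$
Since $\zeta^2<\zeta$, (c) follows.

*Step 6 (Proof of (d)).* By (4), $\int_{-m+1}^{m-1}u^2dx=O(e^{-m})$. So every unit subinterval of $[-m+1,m-1]$ contains a point where $|u|\le1$. Every $x$ with $|x|\le m+1$ is within distance 3 of such a point, and $u$ is $(K+1)$-Lipschitz. This proves the first bound.

For $|x|>m+1$ we have $|u(x)|=O(|x|)$, and
$$\int_{|x|>m+1}x^2d\gamma=O(me^{-m}\omega)=o(\omega).\tag{6}$$
This proves the second bound. ∎

**Lemma 4 (Uniform Separation).** *For every $K$ there is $c_1=c_1(\sigma,K)>0$ such that, for all $K$-Lipschitz $f$ and all measurable $h$,*
$$H^2(p_f,q_h)\ge c_1\min\big(1,\ \|f-\rho x\|^2,\ \|f+\rho x\|^2\big).$$

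*Role.* The bound is stated in a metric and needs no normalization of $f$. This lets us transfer it to non-Gaussian data.

*Proof.* Otherwise there is a sequence along which the minimum is positive and $H^2$ divided by it tends to 0. In particular $H\to0$.

The $y$-marginal of $p_f$ then tends to $\gamma$, so $f(0)$ stays bounded. By Arzelà–Ascoli and dominated convergence, a subsequence satisfies $f\to f_\infty$ locally uniformly and in $L^2(\gamma)$. Hence $q_h\to p_{f_\infty}$ in $L^1$, and a.e. along a further subsequence.

For a.e. $y$, choose $x_1\ne x_2$ at which this convergence holds. We have
$$\log\frac{q_h(x_1,y)}{q_h(x_2,y)}=\frac{(x_1-x_2)h(y)}{\sigma^2}-\frac{x_1^2-x_2^2}{2\sigma^2}.$$
Since $p_{f_\infty}>0$, $h(y)$ has a finite limit $h_\infty(y)$. So $p_{f_\infty}=q_{h_\infty}$ a.e., and Lemma 1 gives $f_\infty=\pm\rho x$. After reflecting $y$ if necessary, the sign is $+$.

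Now $\omega=\|f-\rho x\|^2\to0$ and $H^2=o(\omega)$. By (2), Lemma 2 and Lemma 3(a), (b), (d), there is $c'>0$ with
$$C_0H^2\ge c'\Big(\|\bar u\|^2+\int_{A\cap\{|x|\le m+1\}}u^2d\gamma\Big)-o(\omega)=c'\omega-o(\omega).$$
This is a contradiction. ∎

**Lemma 5 (From Floors to Steps).** *Let $U,V$ have finite fourth moments, and suppose $\kappa=\tau-E\operatorname{Var}(V\mid U)>0$. There is $B<\infty$, depending only on $\tau$, $\mu$ and the law of $(U,V)$, with the following property. For each $\epsilon\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$, all $0<\eta\le\kappa/(8\tau)$ and all $T_{\max}$, the capped time $T$ for predicting $V$ from $U$ satisfies*
$$E[T]\le\frac{2B^2}{\eta\kappa}+\epsilon T_{\max}.$$
*If only the output layer is trained, finite second moments suffice.*

*Role.* This replaces the PL assumption. The proof adapts the usual density argument [16] and the wide-network comparator argument, as used in [17], to a hitting time.

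*Proof.* *Step 1 (Approximation).* For bounded $a(\cdot,\cdot)$, put $G_a(s)=\int a(w,b)\tanh(ws+b)\,d\mu$. We claim that these functions are dense in $L^2(P_U)$.

If $\psi$ is orthogonal to all of them, then $E[\psi(U)\tanh(wU+b)]=0$ for $\mu$-a.e. $(w,b)$. By Fubini and analyticity in $b$, this holds for some $w\ne0$ and all $b$. Differentiate in $b$ and take Fourier transforms. The transform of $\operatorname{sech}^2$ has no real zeros, so $\psi=0$.

Choose $a$ so that $G_a$ has loss at most $\tau-7\kappa/8$, and let $B=1+\sup|a|$. Let $\theta^\circ$ have the initial hidden weights and the output weights $n^{-1/2}a(w_j,b_j)$. Then $|\theta_0-\theta^\circ|\le B$ and $E\|N_{\theta^\circ}-G_a\|^2_{L^2(P_U)}\le B^2/n$. For large $n$, with probability at least $1-\epsilon/2$, the population loss satisfies $\mathcal L(\theta^\circ)\le\tau-3\kappa/4$. Condition on such an initialization.

*Step 2 (Drift).* Let $R=B\sqrt{2/\epsilon}$. For $|\theta-\theta^\circ|\le R$, Cauchy–Schwarz and $|\tanh|,|\tanh'|\le1$ give
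$$|N_\theta(s)|\le B+R,\qquad|\nabla N_\theta(s)|^2\le1+\frac{(B+R)^2(1+s^2)}n,$$
$$|N_{\theta^\circ}(s)-N_\theta(s)-\langle\nabla N_\theta(s),\theta^\circ-\theta\rangle|\le(2B+R)R\sqrt{\frac{1+s^2}n}.$$
By convexity of the square, the stochastic gradient $\hat\nabla$ therefore satisfies, uniformly on this ball,
$$E\langle\hat\nabla,\theta-\theta^\circ\rangle\ge\mathcal L(\theta)-\mathcal L(\theta^\circ)-O(n^{-1/2}),\qquad E|\hat\nabla|^2\le4\mathcal L(\theta)+O(1/n).$$
Both error terms are absent when only the output layer is trained.

Let $M_t=|\theta_t-\theta^\circ|^2$. While $M_t\le R^2$ and $\mathcal L(\theta_t)\ge\tau$, we get, for large $n$,
$$E[M_{t+1}-M_t\mid\theta_t]\le-2\eta\big[(1-2\eta)\tau-\mathcal L(\theta^\circ)-O(n^{-1/2})\big]\le-\eta\kappa/2 .$$

*Step 3 (Stopping).* Let $T'$ be the first time at which one of these two conditions fails. Optional stopping gives $ET'\le2B^2/(\eta\kappa)$ and $\Pr(M_{T'}>R^2)\le B^2/R^2=\epsilon/2$. Outside this event, $T\le T'$. On the two exceptional events, use $T\le T_{\max}$. ∎

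### 4.3 The Asymmetry Theorem

**Theorem 1 (Quantitative CCA Asymmetry).**

1. *For every $\sigma\in(0,1)$ and $K<\infty$ there are $c,C>0$ such that every standardized ANM with noise level $\sigma$ and a $K$-Lipschitz mechanism satisfies*
$$c\,\nu-C\,\mathcal N\le\Delta\le\nu.$$
2. *In any standardized ANM with finite fourth moments, let $\sigma^2<\tau\le\sigma^2+\Delta$. There is $B<\infty$ such that, for every $\epsilon\in(0,1)$, all sufficiently wide networks, and all $0<\eta\le(\tau-\sigma^2)/(8\tau)$,*
$$T_{\rm rev}=T_{\max}\ \text{ surely},\qquad E[T_{\rm rev}]-E[T_{\rm fwd}]\ge(1-\epsilon)T_{\max}-\frac{2B^2}{\eta(\tau-\sigma^2)}.$$
*If instead $\sigma^2+\Delta<\tau\le\sigma^2$, the same holds with the directions exchanged and $\tau-\sigma^2$ replaced by $\tau-\sigma^2-\Delta$.*

*In particular, under both sets of hypotheses, if $\nu>0$ and $\mathcal N\le c\nu/(2C)$, the forward conclusion holds for every $\tau\in(\sigma^2,\sigma^2+c\nu/2]$.*

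*Proof.* (1) The upper bound is in Lemma 1. For the lower bound we may assume $\mathcal N<\infty$. Choose the sign in $u=f\mp\rho x$ that minimizes $\omega=\|u\|^2$. Lemmas 4 and 1 give
$$c_1\min(1,\omega)\le H^2(p_f,q_{h^*})\le2D(P\Vert p_f)+2D(P\Vert q_{h^*})=4\mathcal N+\Delta/\sigma^2 .$$
The function $u$ is $(K+1)$-Lipschitz, so Talagrand's coupling gives
$$\nu\le Eu(X)^2\le2\omega+4(K+1)^2\mathcal N.$$
Since $\nu\le1$, the resulting bound on $\nu$ remains true with $\min(1,\omega)$ in place of $\omega$. Combining the two bounds,
$$\Delta\ge\tfrac12c_1\sigma^2\nu-\sigma^2\big(4+2c_1(K+1)^2\big)\mathcal N .$$

(2) No function of $Y$ predicts $X$ with loss below $\sigma^2+\Delta$, so $T_{\rm rev}=T_{\max}$. Apply Lemma 5 with $(U,V)=(X,Y)$. The other case is symmetric. ∎

### 4.4 Boundary Conditions

**Proposition 1 (When the Reverse Direction Wins).**

1. *For every $\sigma$ and every $K>\rho$ there is $C'$ with the following property. For all small $\nu>0$, some model with Gaussian cause and a smooth, strictly increasing, $K$-Lipschitz mechanism has nonlinearity $\nu$, $\mathcal N\le C'\nu$, and $\Delta<0$.*
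2. *Let $X,Z$ be independent, standardized, and not both Gaussian. For some $a\in\{1,2\}$ and all small $t>0$, the model $Y=aX+t\tanh X+Z$ has $\Delta<0$ after z-scoring.*

Part 1 shows that the condition $\mathcal N\lesssim\nu$ in Theorem 1 can be improved only in its constant. Part 2 is a short perturbation of the ideas in [6] and [8].

*Proof.* (1) Let $w$ be $\cos x-e^{-1/2}$, scaled so that $\|w\|=1$. It is orthogonal to $1$ and $x$. Take
$$f(x)=\sqrt{\rho^2-\nu}\,x+\sqrt\nu\,w(x).$$
For small $\nu$, this function is strictly increasing and $K$-Lipschitz.

Fix a bounded odd function $\chi$ with $\int x\chi\,d\gamma=0$ and $\int x^3\chi\,d\gamma=1$. Let $Z$ have density $(1+M\sqrt\nu\,\chi)\gamma$, with $\nu$ so small that $M\sqrt\nu\,|\chi|\le1$. Then $Z$ is standardized, $EZ^3=M\sqrt\nu$, and $\mathcal N\le M^2\|\chi\|^2\nu$.

Comparing $Y$ with $\rho X+\sigma Z$ gives
$$E[(X-rY)Y^2]=-\rho\sigma^3M\sqrt\nu+O(\sqrt\nu),\qquad EY^4=O(1).$$
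The implied constants do not depend on $M$, because the density of $Z$ is at most $2\gamma$. For a large fixed $M$, inequality (1) with $\psi(y)=y^2$ gives $\Delta<0$.

(2) At $t=0$, Lemma 1 gives $\Delta\le0$. Equality requires the reverse regression to be linear, that is, $E[X-aZ\mid aX+Z]=0$. Let $\psi_X,\psi_Z$ be the logarithms of the characteristic functions near 0. Testing against $e^{is(aX+Z)}$ gives $\psi_X'(as)=a\psi_Z'(s)$, so $\psi_X(as)=a^2\psi_Z(s)$.

If this held for both $a=1$ and $a=2$, then near 0
$$\psi_Z(s)=\psi_X(s)=4^j\psi_X(2^{-j}s)\longrightarrow-s^2/2\qquad(j\to\infty).$$
Both variables would have Gaussian moments and hence be Gaussian. So $\Delta<0$ for one of the two values of $a$.

For that value, choose a bounded continuous $h$ with $E(X-h(aX+Z))^2<1/(a^2+1)$. The reverse loss of $h$ and the standardized forward floor $1/\operatorname{Var}Y$ are both continuous in $t$. The strict inequality therefore persists for small $t$. ∎

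**The theorem of [1] is false as stated.** In part 2, let $X$ have full support and let $X,Z$ have finite fourth moments. The mechanism is nonlinear, injective and Lipschitz. Take $\mu$ compactly supported and train only the output layer. For each draw of the hidden layer, both losses are nonnegative convex quadratics, so they satisfy the PL condition globally. Yet for $\tau$ between the floors and a large cap, Theorem 1(2) gives $E[T_{\rm rev}]<E[T_{\rm fwd}]$.

**Non-injectivity is not an obstacle.** If $X$ is symmetric and $f$ is even, then $h^*=0$, as noted in [6]. Thus $\Delta=\rho^2$, the largest possible value. Under the threshold rule, the quadratic mechanism that [1] lists as a failure is a most favorable case.

## 5 Mathematical Proofs: The Exact Window

All models in this section are Gaussian. Let $\Gamma_K(\nu)$ be the infimum of $\Delta$ over $K$-Lipschitz mechanisms with nonlinearity $\nu$. Let $\Gamma_\infty(\nu)$ be the infimum over all measurable mechanisms with nonlinearity $\nu$.

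**Theorem 2 (Sharp Width).** *Fix $\sigma\in(0,1)$ and $K\in(\rho,\infty)$. As $\nu\downarrow0$,*
$$\Gamma_K(\nu)\sim(1-\Lambda)\,\nu,\tag{7}$$
$$\Gamma_\infty(\nu)\sim\frac{\sqrt2\,\sigma^3}{(1+\rho)^2}\;\nu\,\sqrt{\frac{\log\log(1/\nu)}{\log(1/\nu)}}.\tag{8}$$
*Moreover, there is $c_\sigma>0$ such that every mechanism with $\nu>0$ satisfies*
$$\Delta\ge c_\sigma\,\nu\sqrt{\frac{\log\log(16/\nu)}{\log(16/\nu)}}.\tag{9}$$

*Interpreting the bounds.* The leading constant in (7) does not depend on $K$. Nevertheless, (8) shows that no linear lower bound survives when the Lipschitz assumption is removed.

For both lower bounds, take any sequence of models with $\nu\to0$, and reflect $Y$ so that $r\ge0$. With $u=f-\rho x$,
$$\omega=\|u\|^2=2\rho(\rho-r)\sim\nu,\qquad\delta:=D(p_f\Vert q_{h^*})=\frac\Delta{2\sigma^2}\le\frac\nu{2\sigma^2}.$$
So Lemma 3 applies with $h=h^*$, and we use its notation.

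### 5.1 Lipschitz Mechanisms: Proof of (7)

*Lower bound.* We have $u_0=0$ and $u_1=r-\rho=O(\omega)$. For $k=0,1$, since $\gamma(A)\to0$,
$$|\bar u_k-u_k|\le\sqrt\omega\,\|e_k1_A\|=o(\sqrt\omega).$$
Thus $\bar u_0^2+\bar u_1^2=o(\omega)$. By (2) and Lemma 3(a), (b), (d),
$$\Delta=2\sigma^2\!\int J\,d\gamma\ge(1-\Lambda)\|\bar u\|^2+\int_Au^2d\gamma-o(\omega)\ge(1-\Lambda-o(1))\,\omega .$$

*Upper bound.* Choose $k\ge2$ with $\lambda_k^2=\Lambda$. Choose a Lipschitz $w$ with $w_0=w_1=0$, $\|w\|=1$, and $w_k$ as close to 1 as we please. To construct it, approximate $e_k$ by a smooth compactly supported function, subtract the affine projection, and normalize.

The mechanism $f=\sqrt{\rho^2-t^2}\,x+tw$ has $\nu=t^2$ and is $K$-Lipschitz for small $t$. Put $Y_0=\rho X+\sigma Z$ and $W=\sigma X-\rho Z$. In every $L^p$ with $p<\infty$,
$$Y=Y_0+tw(X)+O(t^2),\qquad X-rY=\sigma W-\rho tw(X)+O(t^2).$$
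Using $W\perp Y_0$, then Gaussian integration by parts in $Z$, and then Lemma 2, we obtain
$$
\begin{aligned}
E[(X-rY)e_k(Y)]&=tE\big[w(X)\big(\sigma We_k'(Y_0)-\rho e_k(Y_0)\big)\big]+O(t^2)\\
&=tE[w(X)Z\,e_k(Y_0)W]+O(t^2)=t\lambda_kw_k+O(t^2).
\end{aligned}
$$
Since $Ee_k(Y)^2\to1$, inequality (1) gives $\Delta\le(1-\Lambda w_k^2+o(1))\nu$. Let $w_k\to1$. ∎

### 5.2 Arbitrary Mechanisms: The Lower Bound in (8)

Fix $\zeta\in(0,1)$, and put $d=\zeta\sigma\sqrt{\log L}$ and $M=m+1$.

*Step 1 (Large values of the mechanism).* The $y$-marginal of $q_{h^*}$ is $\gamma$, so $D(P_Y\Vert\gamma)\le\delta$. Let $F(y)=\frac\zeta2(y^2-M^2)_+$. By (4),
$$\int(e^F-1)\,d\gamma\le2\gamma(M)\int_M^\infty e^{-(1-\zeta)(y^2-M^2)/2}dy=O(\omega e^{-m}).$$
Since $F$ is convex, $EF(f(X))\le EF(Y)$. The entropy inequality now gives
$$\int(f^2-M^2)_+\,d\gamma\le2\delta/\zeta+O(\omega e^{-m}).\tag{10}$$

*Step 2 (Three regions).* On $R_1=\{|x|\le M,\ |f|\le m+d\}$, Lemma 3(a)–(c), Lemma 2 and (2) give
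$$\int_{R_1}u^2d\gamma\le O(L^{\zeta/2}\delta)+o(\omega).$$

On $R_2=\{|x|\le M,\ |f|>m+d\}$ we have $u^2\le(|f|+\rho M)^2$. The ratio $(t+\rho M)^2/(t^2-M^2)$ decreases in $t>M$. At $t=m+d$ it is asymptotic to $(1+\rho)^2m/(2d)$. So (10) gives
$$\int_{R_2}u^2d\gamma\le(1+o(1))\frac{(1+\rho)^2m}{\zeta d}\,\delta+o(\omega).$$

On $R_3=\{|x|>M\}$ we have $u^2\le2(f^2-M^2)_++4x^2$. So (6) and (10) give
$$\int_{R_3}u^2d\gamma\le O(\delta)+o(\omega).$$

*Step 3 (Summation).* The three integrals add up to $\omega$, and $L^{\zeta/2}=o(m/d)$. Hence
$$\Delta=2\sigma^2\delta\ge(1-o(1))\frac{2\sigma^2\zeta d}{(1+\rho)^2m}\,\omega=(\zeta^2-o(1))\frac{\sqrt2\,\sigma^3}{(1+\rho)^2}\,\omega\sqrt{\frac{\log L}L}.$$
Use $\omega\sim\nu$ and let $\zeta\uparrow1$. ∎

### 5.3 Arbitrary Mechanisms: The Upper Bound in (8)

We send each far tail of $X$ just beyond the opposite tail of $Y$, where the reverse predictor can recognize it. This use of rare, large signals resembles flash signaling [18].

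*Step 1 (The mechanism).* For large $z$, put $\pi_z=\Pr(|X|>z)$ and $d_z=1+\sigma\sqrt{2\log z}$. Define
$$f(x)=\begin{cases}ax,&|x|\le z,\\-(z+d_z)\operatorname{sgn}x,&|x|>z,\end{cases}\qquad h(y)=\begin{cases}\rho y,&|y|\le z+1,\\-z\operatorname{sgn}y,&|y|>z+1.\end{cases}$$
The function $f$ is odd, and we choose $a>0$ so that $Ef(X)^2=\rho^2$.

Since $E[(|X|-z)^2;|X|>z]=O(\pi_z)$, we get $a=\rho+O(\pi_zz^2)$ and
$$\nu\sim\|f-\rho x\|^2\sim(1+\rho)^2\pi_zz^2,\qquad\log(1/\nu)\sim z^2/2.\tag{11}$$
As a function of $z$, $\nu$ is positive and continuous and tends to 0. It therefore takes every sufficiently small value.

*Step 2 (A pointwise bound).* Let
$$\Phi(x)=E\big(x-h(f(x)+\sigma Z)\big)^2+\sigma^2\big(f(x)^2-x^2-\rho^2\big).$$
Then $\int\Phi\,d\gamma=E(X-h(Y))^2-\sigma^2\ge\Delta$. If $h(y)$ is replaced by $\rho y$, expanding the square shows that this expression for $\Phi(x)$ becomes $(f(x)-\rho x)^2$.

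*Step 3 (The bulk).* For $|x|\le z$, it follows that
$$\Phi(x)\le(a-\rho)^2x^2+4z^2\Pr(|ax+\sigma Z|>z+1).$$
The variable $aX+\sigma Z$ is centered Gaussian with variance $1+O(\pi_zz^2)$. So this region contributes at most $O(\pi_z^2z^4)+O(\pi_zz^2e^{-z})=o(\pi_z)$.

*Step 4 (The tails).* For $|x|>z$, the prediction equals $z\operatorname{sgn}x$ except with probability at most $\Pr(\sigma Z\ge d_z-1)\le1/z$. Also $|h|\le z+1$. Hence
$$\Phi(x)\le(|x|-z)^2+\frac{(|x|+z+1)^2}z+\sigma^2(2zd_z+d_z^2).$$
This region contributes at most $(2+o(1))\sigma^3\pi_zz\sqrt{2\log z}$.

Combining the two regions with (11),
$$\frac\Delta\nu\le(1+o(1))\frac{2\sigma^3\sqrt{2\log z}}{(1+\rho)^2z}\sim\frac{\sqrt2\,\sigma^3}{(1+\rho)^2}\sqrt{\frac{\log\log(1/\nu)}{\log(1/\nu)}}.$$
This completes the proof of (8). ∎

### 5.4 The Global Bound: Proof of (9)

Given (8), it suffices to show that $\Delta_j\to0$ implies $\nu_j\to0$ for every sequence of Gaussian models.

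The pairs $(X,f_j(X))$ are tight. Along a subsequence of any given subsequence, Skorokhod's theorem realizes them as $(X_j,F_j)\to(X,F)$ almost surely. Then $X_j\to X$ in $L^2$ and $F_j\to F$ weakly in $L^2$. So $EF=0$, $EF^2\le\rho^2$ and $r_j\to E[XF]$. Put $Y=F+\sigma Z$, with $Z\sim\gamma$ independent of $(X,F)$.

For $i=0,1,2$, the functions $m_{i,j}(y)=E[X_j^i\varphi(y-F_j)]$ converge pointwise to their analogues for $(X,F)$. The limit for $i=0$ is positive. The $j$-th reverse floor equals
$$\int\big(m_{2,j}-m_{1,j}^2/m_{0,j}\big)\,dy,$$
and the integrand is nonnegative. Fatou's lemma gives $E\operatorname{Var}(X\mid Y)\le\sigma^2$. Therefore
$$\log\frac1\sigma\le I(X;Y)\le I(X;Y)+I(F;Y\mid X)=I(F;Y)\le\frac12\log\Big(1+\frac{EF^2}{\sigma^2}\Big)\le\log\frac1\sigma .$$

Equality holds throughout, so $EF^2=\rho^2$, and $F$ and $Y$ are conditionally independent given $X$. Thus $\operatorname{Var}(F\mid X)=\operatorname{Cov}(F,Y\mid X)=0$, and $F$ is a function of $X$.

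The limit is therefore a standardized Gaussian ANM with $\Delta\le0$. Parts 2 and 3 of Lemma 1 force $F=\pm\rho X$. Hence $\nu_j=\rho^2-r_j^2\to0$. ∎

## 6 Comparison with Existing Results

| Work | Setting | Conclusion about the gap | Training time |
|---|---|---|---|
| Tamim [1] | injective Lipschitz mechanism, PL | positivity claimed; false in general | ordering claimed |
| Blöbaum et al. [3] | monotone mechanism, vanishing noise, independence postulate | limiting error ratio at least 1 | not treated |
| [4, 5, 7] | Gaussian cause and noise | sign; entropy representations | not treated |
| Schultheiss and Bühlmann [6] | linear mechanism, general laws | $\Delta\le0$; nonlinear examples | not treated |
| **Theorem 1** | Lipschitz mechanism, general laws, any noise level | $\Delta\ge c\nu-C\mathcal N$ | separation linear in $T_{\max}$ |
| **Theorem 2** | any mechanism, Gaussian cause and noise | exact worst-case asymptotics | through Theorem 1(2) |

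## 7 Discussion

### 7.1 What the Results Say

Between the floors, the race is decided by what each network can achieve at all. No property of the gradient noise is involved. The bounds on $\Delta$ therefore apply equally to regression-error comparison after z-scoring and to bivariate Gaussian likelihood scoring.

Non-Gaussianity helps methods based on residual independence, but it can mislead CCA. For Lipschitz mechanisms, it can reverse the floors only when it is at least a constant multiple of the nonlinearity.

### 7.2 Limitations

**(1) Thresholds.** We prove an ordering only for $\tau$ between the floors. Below both floors, both networks hit the cap. Above both, we make no claim.

**(2) Constants.** The constants in (7) and (8) are explicit. The constants $c$, $C$ and $c_\sigma$ come from compactness arguments. We do not estimate $B$ or the required network width.

**(3) Large non-Gaussianity.** When $\mathcal N$ is much larger than $\nu$, Theorem 1(1) does not determine the sign of $\Delta$. Theorem 1(2) still applies.

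**(4) Idealization.** The variables are scalar, the networks have one hidden layer, SGD uses fresh samples, and the held-out loss is modeled by the population loss.

## 8 Conclusion

Nonlinearity and injectivity do not make the causal direction faster to learn. A sufficient condition, optimal up to its constant, is that the nonlinearity of a Lipschitz mechanism dominate the non-Gaussianity of cause and noise. The causal network then wins on a window of thresholds whose width is proportional to that nonlinearity, at any noise level and without injectivity or a PL condition. For Gaussian cause and noise, (7) and (8) give the exact asymptotic width of the narrowest such window.
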